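# The price of observation: sample complexity of intrinsic process geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

The increments of a diffusion determine its Riemannian geometry, even when they are seen through an unknown embedding. We determine how many increments are needed. Suppose the process lives on a closed $d$-manifold, has $C^s$ coefficients with $s>2$, and is observed through a $C^{1+\alpha}$ embedding in a Euclidean space of any dimension. Recovering all intrinsic distances to accuracy $\varepsilon$ from infinitesimal increments takes $\varepsilon^{-\kappa+o(1)}$ samples, where

$$\kappa=\max\Big\{2+\frac{d-1}{s},\ \ \frac{d+2\alpha}{1+\alpha},\ \ 1+\frac{d-1}{2s}+\frac{d}{4\alpha}\Big\}.$$

The last term comes from **wrinkles** in the observation that are too fine to resolve and that imitate a change in the process. If we only bound the distortion of the observation, no sample size is enough. Above an explicit threshold in $\alpha$, however, not knowing the observation costs nothing in the exponent. Our optimal estimator uses products of samples, and for $\alpha\le 2/3$ it needs polynomially fewer samples than any learner making polynomially many statistical queries.

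## 1 Introduction

Measurements of a dynamical system mix the geometry of the system with the distortion of the instrument. Short transitions offer a way to separate the two. Their covariance is the carré du champ (CDC) of the process, and it transforms as a tensor when the instrument changes. Distances computed from it therefore belong to the process. This is the basis of Intrinsic Geometry Matching (IGM), introduced by Lecha, Bronstein and Jones (2026).

This separation assumes that the CDC is known exactly. With finite data there is a difficulty, because the observed CDC contains the derivative of the observation map. A smooth process seen through a rough map has a rough CDC, which can only be learned slowly. Most of this roughness is a change of coordinates and has no effect on distances, so we might hope to avoid learning it. We ask: **how many samples does an unknown observation cost?**

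We find the exact exponent. The answer has three regimes, limited by the process, by the observation, and by an interaction between them. In the last regime, single samples carry almost no information about the distinction we need to make. The information lies in rare pairs of samples that land close together.

**Main contributions:**

- **C1.** We prove matching upper and lower bounds on the sample exponent for every $d\ge2$, $s>2$ and $\alpha>0$, uniformly in the ambient dimension (Theorem 3.3).
- **C2.** We identify exactly when the unknown observation is free, and show that bounded distortion alone makes uniform learning impossible (Proposition 3.2).
- **C3.** We show that uniformly accurate CDC estimation, and sample-wise training in the statistical query model, can both be polynomially more expensive than learning distances (Theorem 3.4).

## 2 Background

### 2.1 Geometry from local covariances

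A metric $g$ and a probability measure $\mu$ on a manifold $M$ define a reversible diffusion $(Z_\tau)$ with generator $\operatorname{div}_\mu\nabla$. Its CDC is the cometric $g^{-1}$. Through an embedding $\Phi:M\to\mathbb R^D$ we see

$$G_\Phi=(\mathrm D\Phi)\,g^{-1}(\mathrm D\Phi)^\top,$$

the limiting covariance of $(\Phi(Z_\tau)-\Phi(Z_0))/\sqrt{2\tau}$ as $\tau\to0$. Singer and Coifman (2008) and Talmon and Coifman (2013) used such covariances to undo an unknown observation. IGM fits $G_\Phi$ with a neural network and a sample-wise loss, extending Bamberger et al. (2026). These works do not determine optimal sample sizes.

### 2.2 Estimating distances and nonlinear functionals

Arias-Castro and Chau (2020) and Aamari, Berenfeld and Levrard (2023) study rates for the distance that a submanifold inherits from $\mathbb R^D$, and Taupin (2026) treats conformal changes of it. Those distances depend on the embedding, whereas here the embedding is a nuisance.

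Our methods are closer to the theory of nonlinear functionals (Bickel and Ritov, 1988; Birgé and Massart, 1995). Truncating multilinear estimators on hyperbolic sets of frequencies goes back to Kerkyacharian and Picard (1996) and Robins et al. (2008). Chaubet and Divol (2025) use related corrections for spectra of weighted Laplacians with an unknown density. Our third exponent has the same form as the rate of Kennedy et al. (2024) for a smooth treatment effect with rough nuisance functions, and we follow their strategy of localising a mixture lower bound. The new difficulty is that our nuisance is a diffeomorphism, which acts nonlinearly, and our target is a minimum over paths.

### 2.3 Coordinates and microstructure

Harmonic coordinates recover the smoothness that a bad chart hides (DeTurck and Kazdan, 1981). We compute them with the weak-contrast series from the theory of composites (Milton, 2002). The quadratic effect of fine oscillations on a metric underlies Nash's (1954) embedding theorem and its Hölder versions (Conti, De Lellis and Székelyhidi, 2012). Our lower bound starts from *twinning* in crystals, where two different laminates are built from the same pair of strains (Ball and James, 1987).

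## 3 Sample complexity of observed processes

Fix $d\ge2$, $s>2$, $\alpha>0$ and $\Lambda\ge1$.

**Definition 3.1.** The class $\mathcal P$ consists of closed connected Riemannian $d$-manifolds $(M,g)$, with a probability measure $\mu$ and a map $\Phi:M\to\mathbb R^D$, for any $D$, such that:

1. Every point is the centre of a chart defined on the unit ball, in which $g$ and the density of $\mu$ are bounded below by $\Lambda^{-1}$ and have $C^s$ norm at most $\Lambda$.
2. In these charts $\|\mathrm D\Phi\|_{C^\alpha}\le\Lambda$.
3. $|\Phi(z)-\Phi(z')|\ge\Lambda^{-1}\operatorname{dist}_g(z,z')$ for all $z,z'\in M$.

We observe $n$ independent pairs $(X,V)$, where

$$Z\sim\mu,\qquad X=\Phi(Z),\qquad V\mid X\sim\mathcal N(0,G_\Phi(X)).$$

This is the vanishing-lag limit of a transition pair. It is also the form of the data in the synthetic experiments of Lecha et al. The learner knows $(d,s,\alpha,\Lambda)$, but not $M$, $g$, $\mu$ or $\Phi$.

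An estimator has **accuracy $\varepsilon$** if, for every model in the class, with probability at least $2/3$,

$$\sup_{z,z'\in M}\big|\widehat{\operatorname{dist}}(\Phi(z),\Phi(z'))-\operatorname{dist}_g(z,z')\big|\le\varepsilon .$$

Let $n(\varepsilon)$ be the least sample size for which such an estimator exists.

### 3.1 Bounded distortion is not enough

Our lower bounds use the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ with Lebesgue measure and $\Phi=\iota\circ\Psi^{-1}$. Here $\iota:\mathbb T^d\to\mathbb R^{2d}$ is the standard embedding and $\Psi$ is a volume-preserving diffeomorphism. A sample is then equivalent to

$$x\sim\operatorname{Unif}(\mathbb T^d),\qquad v\mid x\sim\mathcal N\big(0,(\Psi^*g)(x)^{-1}\big),\tag{1}$$

and the intrinsic distance between $\iota(x)$ and $\iota(x')$ is $\operatorname{dist}_g(\Psi x,\Psi x')$.

**Proposition 3.2 (Twin geometries).** *Let $0<t\le1$. On $\mathbb T^2$, take $g_0=I$ and $g_1=\operatorname{diag}\big((1+t^2)^{-1},1+t^2\big)$, and allow every smooth area-preserving $\Psi$ with $|\mathrm D\Psi-I|\le t$. No sample size gives accuracy $t^2/20$ over these models.*

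*Proof.* Divide the circle into $L$ equal intervals. On each, let $w$ be a tent function with slopes $\pm1$, multiplied by an independent random sign. Put

$$\Psi_0(x)=\big(x_1+t\,w(x_2),\,x_2\big),\qquad \Psi_1(x)=\Big(x_1,\,x_2+\tfrac{t}{1+t^2}\,w(x_1)\Big).$$

Both $\Psi_0^*g_0$ and $\Psi_1^*g_1$ equal $\begin{pmatrix}1&\pm t\\ \pm t&1+t^2\end{pmatrix}$, with sign given by the local slope of $w$.

Fix $n$ and let $L\to\infty$. With probability tending to one, the samples occupy distinct intervals in both coordinates, so their signs are independent and uniform. The total variation distance between the two data laws therefore tends to zero. This remains true if we round the corners of $w$ on a set of vanishing measure. Since $\Psi_i\to\mathrm{id}$ uniformly, the two distances between $\iota(0)$ and $\iota(e_2/4)$ differ in the limit by $(\sqrt{1+t^2}-1)/4>t^2/10$. ∎

### 3.2 The sample exponent

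**Theorem 3.3 (The price of observation).** *For $\Lambda\ge\Lambda_0(d,s,\alpha)$, as $\varepsilon\to0$,*

$$n(\varepsilon)=\varepsilon^{-\kappa+o(1)},\qquad\kappa=\max\{p,q,m\},$$

*where*

$$p=2+\frac{d-1}{s},\qquad q=\frac{d+2\alpha}{1+\alpha},\qquad m=\frac p2+\frac d{4\alpha}.$$

*The upper bound is uniform in $D$. The lower bound already holds on $\mathbb T^d$ with $D=2d$.*

The **process exponent** $p$ is the usual cost of estimating a line integral of a $C^s$ function. It is necessary even when $\Phi$ is known. The **location exponent** $q$ is the cost of finding the latent position of an observed point. The **wrinkle exponent** $m$ is the cost of distinguishing a change in the process from fine oscillations in the observation.

**When is the observation free?** We have $\kappa=p$ exactly when

$$1+\alpha\ge\frac{s(d-2)}{d-1}\qquad\text{and}\qquad\alpha\ge\frac d{2p}.$$

On surfaces this reduces to $\alpha\ge s/(2s+1)$. An unknown $C^{3/2}$ observation of a surface is thus free, however smooth the process is.

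### 3.3 The cost of matching the CDC

Training on a sample-wise loss uses the data through averages of losses and gradients. A standard model for this is statistical queries (Kearns, 1998; Feldman et al., 2017). A **query learner with sample size $n$** adaptively chooses functions $f(X,V)\in[-1,1]$. For each, it receives some number within

$$\max\{\operatorname{sd}(f)/\sqrt n,\ 1/n\}$$

of $\mathbb Ef$. It must succeed whichever valid answers it receives.

**Theorem 3.4.** *Let $\Lambda\ge\Lambda_0$.*

1. *Estimating $G_\Phi$ to uniform accuracy $\varepsilon$ requires at least $c\,\varepsilon^{-2-d/\alpha}$ samples.*
2. *If $\alpha<1$, a query learner that estimates distances to accuracy $\varepsilon$ with $\varepsilon^{-O(1)}$ queries requires $n\ge\varepsilon^{-1-d/(2\alpha)+o(1)}$.*

The first exponent exceeds $\kappa$ whenever $\alpha\le s$, and the second does whenever $\alpha\le2/3$. The table gives one example from each regime, with $s=4$ and $\kappa$ in bold.

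| $d$ | $\alpha$ | $p$ | $q$ | $m$ | Query lower bound | CDC lower bound |
|---|---|---|---|---|---|---|
| 2 | 1/2 | **2.25** | 2 | 2.125 | 3 | 6 |
| 8 | 1/2 | 3.75 | **6** | 5.875 | 9 | 18 |
| 8 | 1/4 | 3.75 | 6.8 | **9.875** | 17 | 34 |

> **Principle: estimate the invariant directly.** Intrinsic distances can be learned accurately long before the observed CDC can.

## 4 Learning geometry without resolving the observation

**Projection removes the ambient dimension.** We project a small patch of data onto an approximate tangent plane. By equivariance, the projected increments describe exactly the same intrinsic metric, so an error in the plane introduces no bias.

**Harmonic coordinates remove the distortion.** Let $\rho$ and $G$ be the density and CDC in the projected chart. The field $A=\rho G$ has the unbiased estimator $\sum_i v_iv_i^\top\delta_{x_i}$, suitably normalised. In coordinates $u$ solving $\operatorname{div}(A\nabla u)=0$, the metric is $C^s$ again.

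**Products of samples correct for wrinkles.** Both $u$ and the transformed metric are power series in $A$. We substitute an independent empirical copy of $A$ for each factor, and keep the terms whose *product of frequencies* is below a threshold. Reducing the bias to $t$ turns $n$ samples into an effective

$$\min\{n,\ n^2t^{d/(2\alpha)}\}.$$

The second quantity counts pairs of samples within distance $t^{1/(2\alpha)}$. Requiring it to exceed $\varepsilon^{-p}$ at $t=\varepsilon$ gives the exponent $m$.

The effective sample size is established in App. A, the upper bound in App. B, and the lower bounds in App. C.

## 5 Conclusion

We determined the sample exponent for separating process geometry from an unknown observation. It depends on the smoothness of the observation and not on its dimension. For rough observations it is attained by multilinear statistics, and cannot be attained with polynomially many statistical queries.

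The results are sharp in the exponent only. They concern noiseless, injective observations of manifolds at vanishing lag. A positive lag may average out fine wrinkles, and we leave that trade-off open. The query bound concerns the query model, and does not cover every algorithm that minimises an empirical loss.

## References

- Aamari, Berenfeld, Levrard (2023). Optimal reach estimation and metric learning. *Ann. Statist.* 51.
- Arias-Castro, Chau (2020). Minimax estimation of distances on a surface and minimax manifold learning in the isometric-to-convex setting. arXiv:2011.12478.
- Ball, James (1987). Fine phase mixtures as minimizers of energy. *Arch. Rational Mech. Anal.* 100.
- Bamberger, Gosztolai, Vandergheynst, Bronstein, Jones (2026). Riemannian metric matching for scalable geometric modeling of distributions. arXiv:2606.14334.
- Bickel, Ritov (1988). Estimating integrated squared density derivatives. *Sankhyā A* 50.
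- Birgé, Massart (1995). Estimation of integral functionals of a density. *Ann. Statist.* 23.
- Chaubet, Divol (2025). Minimax spectral estimation of weighted Laplace operators. arXiv:2511.22694.
- Conti, De Lellis, Székelyhidi (2012). h-principle and rigidity for $C^{1,\alpha}$ isometric embeddings. *Abel Symposia* 7.
- DeTurck, Kazdan (1981). Some regularity theorems in Riemannian geometry. *Ann. Sci. ENS* 14.
- Feldman, Grigorescu, Reyzin, Vempala, Xiao (2017). Statistical algorithms and a lower bound for detecting planted cliques. *J. ACM* 64.
- Kearns (1998). Efficient noise-tolerant learning from statistical queries. *J. ACM* 45.
- Kennedy, Balakrishnan, Robins, Wasserman (2024). Minimax rates for heterogeneous causal effect estimation. *Ann. Statist.* 52.
- Kerkyacharian, Picard (1996). Estimating nonquadratic functionals of a density using Haar wavelets. *Ann. Statist.* 24.
- Lecha, Bronstein, Jones (2026). Intrinsic Geometry Matching: learning observation-equivariant process geometry. arXiv:2610.16995.
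- Ledoux, Talagrand (1991). *Probability in Banach Spaces.*
- Milton (2002). *The Theory of Composites.*
- Nash (1954). $C^1$ isometric imbeddings. *Ann. Math.* 60.
- Robins, Li, Tchetgen, van der Vaart (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2.
- Singer, Coifman (2008). Non-linear independent component analysis with diffusion maps. *Appl. Comput. Harmon. Anal.* 25.
- Talmon, Coifman (2013). Empirical intrinsic geometry for nonlinear modeling and time series filtering. *PNAS* 110.
- Taupin (2026). Estimation of conformal metrics. arXiv:2602.16466.
- Wendland (2005). *Scattered Data Approximation.*

## Notation

Constants may depend on $(d,s,\alpha,\Lambda)$ and on fixed auxiliary parameters, but never on $D$. We write $Y\prec a$, or $Y=O_\prec(a)$, if for all $\eta,P>0$ we have $\Pr(|Y|>n^\eta a)\le n^{-P}$ for large $n$, uniformly over the class.

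This relation is preserved by finite sums and products, and by maxima of polynomially many terms. The random functions below depend on finitely many real parameters, with Hölder constants $\prec n^C$. A union bound over a polynomial net therefore makes pointwise bounds uniform.

## A Effective sample size

Let $\Delta_l$, $l\ge0$, be the Littlewood–Paley blocks on $\mathbb T^d$. The kernel of $\Delta_l$ has $L^1$ norm $O(1)$ and supremum $O(2^{ld})$, and $\|\Delta_lf\|_\infty\le C2^{-l\alpha}\|f\|_{C^\alpha}$.

Let $\Pi$ be a matrix Fourier multiplier whose symbol is smooth and homogeneous of degree zero away from the origin. It is bounded on Hölder spaces of non-integer order. On trigonometric polynomials of degree at most $R$, it is convolution with a kernel of $L^1$ norm $O(\log(2+R))$. An **expression** $T(B_1,\dots,B_j)$ is a matrix field built from constant matrices and the fields $B_i$, each used once, by pointwise products, transposes and $\Pi$.

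Let $\|B\|_{C^\alpha}\le C$ and $1\le N\le n$. An **empirical copy** of $B$ is an unbiased estimator

$$\hat B=N^{-1}\sum_{i=1}^nc_i\delta_{x_i}-B_0.$$

Here $B_0$ is deterministic, the pairs $(x_i,c_i)$ are i.i.d., $|c_i|$ is uniformly sub-exponential, and $\mathbb E[|c_i|^2\varphi(x_i)]\le C(N/n)\int\varphi$ for $\varphi\ge0$.

For independent centred vectors $\zeta_i$ in a Hilbert space, the Hoffmann-Jørgensen inequality (Ledoux and Talagrand, 1991, Ch. 6) gives

$$\Big\|\sum\zeta_i\Big\|_{L^P}\le C_P\Big[\Big(\sum\mathbb E|\zeta_i|^2\Big)^{1/2}+\big\|\max|\zeta_i|\big\|_{L^P}\Big].$$

Hence, for a deterministic Hilbert-valued function $\Theta$ and each matrix entry,

$$\int\Theta\,d(\hat B-B)\prec\frac{\|\Theta\|_2}{\sqrt N}+\frac{\|\Theta\|_\infty}N.\tag{2}$$

Given independent copies $\hat B_1,\dots,\hat B_j$ and $0<t\le1$, define

$$\hat T_t=\sum_{2^{\alpha|l|}\le1/t}T(\Delta_{l_1}\hat B_1,\dots,\Delta_{l_j}\hat B_j),\qquad |l|=l_1+\dots+l_j.$$

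**Lemma A.1.** *Put $k=t^{-d/(2\alpha)}$ and $N_t=\min\{N,N^2/k\}$, and suppose $N_t\ge1$. Then $\|\mathbb E\hat T_t-T(B,\dots,B)\|_\infty\prec t$. For every deterministic bounded $F$,*

$$\int F\,(\hat T_t-\mathbb E\hat T_t)\prec\frac{\|F\|_2}{\sqrt{N_t}}+\frac{\|F\|_\infty}{N_t}.$$

*In particular, if $\|F\|_1\le C$, $\|F\|_\infty\le C/a$ and $N_ta\ge1$, the left side is $O_\prec((N_ta)^{-1/2})$.*

*Proof.* Replace each $\Pi$ by its convolution kernel. Each entry of the term indexed by $l$ becomes a superposition, of total weight $O((1+|l|)^C)$, of products $W_1\cdots W_j$. Here $W_i$ is a translate of an entry of $\Delta_{l_i}\hat B_i$. The factors are independent and $|\mathbb EW_i|\le C2^{-\alpha l_i}$. So the bias is at most

$$C\sum_{2^{\alpha|l|}>1/t}(1+|l|)^C2^{-\alpha|l|}\prec t.$$

There are polylogarithmically many retained terms, so it suffices to bound the fluctuation of one product. Order its factors so that the numbers $k_i=2^{dl_i}$ decrease. They satisfy $\prod k_i\le k^2\le N^4$. Set

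$$\omega_i=\max\{1,k_i/N\},\qquad \Omega=\prod_{i\ge3}\omega_i,$$

with absent factors equal to one.

Applying (2) to the kernel of $\Delta_{l_i}$ gives $\|W_i\|_\infty\prec\omega_i$. Next apply (2) to the $L^2$-valued function that sends $x$ to $F$ times the kernel of $\Delta_{l_2}$ centred at $x$. Its two norms are $O(\sqrt{k_2}\|F\|_2)$ and $O(\sqrt{k_2}\|F\|_\infty)$, so

$$\|FW_2\|_2\prec\sqrt{\omega_2}\,\big(\|F\|_2+\|F\|_\infty/\sqrt N\big).$$

Condition on $W_2,\dots,W_j$ and apply (2) to $\hat B_1$. Since $\Delta_{l_1}$ is bounded on $L^2$ and $L^\infty$,

$$\int F\,(W_1-\mathbb EW_1)W_2\cdots W_j\prec\|F\|_2\Big(\frac{\omega_2\Omega^2}N\Big)^{1/2}+\|F\|_\infty\frac{\omega_2\Omega^2}N.$$

We claim that $\omega_2\Omega^2\le\max\{1,k/N\}=N/N_t$. If $k_3\le N$, then $\Omega=1$, and the claim follows from $k_2\le k$. If $k_3>N$, then $k_4\le N$, and

$$\omega_2\Omega^2=\frac{k_2k_3^2}{N^3}\le\frac{k_1k_2k_3}{N^3}\le\frac{k^2}{N^3}\le\frac kN.$$

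Finally, $\prod W_i-\prod\mathbb EW_i$ is the sum over $i$ of

$$\mathbb EW_1\cdots\mathbb EW_{i-1}\,(W_i-\mathbb EW_i)\,W_{i+1}\cdots W_j.$$

Absorbing the bounded expectations into $F$ reduces each term to the case just treated. ∎

## B Upper bound

The classes are nested up to a change in $\Lambda$, the exponent $\kappa$ is continuous, and $\kappa=p$ for $\alpha\ge s$. We may therefore assume that $\alpha\le s$ and that neither is an integer. Fix a small $\eta>0$ and set

$$r=\varepsilon^\eta,\qquad h=\varepsilon^{1/s},\qquad b=\varepsilon^{1/(1+\alpha)},\qquad\alpha'=\min\{\alpha,1\}.$$

We use a bounded number of independent batches, each of size $n=\lceil\varepsilon^{-\kappa}r^{-d}\rceil$, and put $N=nr^d\ge\varepsilon^{-\kappa}$. We will obtain error $O_\prec(\varepsilon)$. Since $\eta$ is arbitrary, this proves the upper bound. Each step is conditional on the batches used before it.

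**Step 1: charts.** Call the points of the first batch *centres*. They are $r^2$-dense in $\Phi(M)$, except with probability smaller than any power of $1/n$. For each centre $X_0$, choose a $d$-plane through $X_0$ that minimises the largest distance to the centres within $r$ of $X_0$. Let $P:\mathbb R^D\to\mathbb R^d$ be the corresponding orthogonal projection.

The tangent plane achieves distance $O(r^{1+\alpha'})$. Also, for every unit tangent vector $e$ there is a centre within $O(r^{1+\alpha'})$ of $X_0+re/2$. So the chosen plane makes an angle $O(r^{\alpha'})$ with the tangent plane.

By Definition 3.1(3), points $X\in\Phi(M)$ within $\sqrt d\,r$ of $X_0$ come from a latent ball of radius $O(r)$. On these points $x=P(X-X_0)/r$ is therefore a chart, whose image contains $Q=[-\frac12,\frac12]^d$. Compare it with the latent chart dilated by $1/r$. The transition map and its inverse are bounded in $C^{1+\alpha}$, and their derivatives are within $O(r^{\alpha'})$ of constants in $C^\alpha$.

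In this chart, $x$ has sub-probability density $r^d\rho(x)$ with $\rho\asymp1$. Given $x$, the vector $v=PV$ is centred Gaussian, and its covariance $G(x)$ is exactly the cometric of $r^{-2}g$. Summing over the samples of a fresh batch that fall in $Q$,

$$\hat A=N^{-1}\sum vv^\top\delta_x,\qquad\hat\rho=N^{-1}\sum\delta_x$$

are empirical copies of $A=\rho G$ and $\rho$. Use the second batch to define the constant matrix $A_0=\hat A(Q)$. By (2), it is uniformly elliptic and $\|A-A_0\|_{C^\alpha(Q)}=O(r^{\alpha'})$.

**Step 2: harmonic coordinates.** Let $\chi$ be a smooth cutoff supported inside $Q$ and equal to one on $\{|x|\le\frac14\}$. Regard $B=\chi(A-A_0)$ as a field on $\mathbb T^d$. Each fresh batch gives an empirical copy $\chi(\hat A-A_0)$.

Let $u=x+w$, with $w$ periodic and of mean zero, solve $\operatorname{div}((A_0+B)\nabla u^i)=0$ for $i=1,\dots,d$. Let $\Pi$ have symbol $-\xi\xi^\top/(\xi^\top A_0\xi)$, set to zero at $\xi=0$. The matrix $U$ with columns $\nabla u^i$ satisfies $U=I+\Pi(BU)$, so

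$$U=\sum_{j\ge0}(\Pi B)^jI.$$

The $j$th term has $C^\alpha$ norm at most $(Cr^{\alpha'})^j$. Thus $u$ is a diffeomorphism close to the identity in $C^{1+\alpha}$, and a bounded number of terms approximate $U$ to within $\varepsilon$. Up to $O(\varepsilon)$, both $U$ and

$$S=U^\top(A_0+B)U$$

are finite sums of expressions. For $t\ge\varepsilon$, Lemma A.1 provides estimators $\hat U_t$ and $\hat S_t$. We symmetrise the latter.

Where $\chi=1$, the weak equation for $u^i$ says that $\int g(\nabla u^i,\nabla\varphi)\,d\mu=0$ for all test functions $\varphi$. This does not depend on the chart. In the dilated latent chart its coefficients are uniformly elliptic and bounded in $C^s$, so interior Schauder estimates bound $u$ in $C^{s+1}$ there.

Consequently, in the coordinates $y=u(x)$, the cometric $\gamma$ of $r^{-2}g$ and the density $\sigma=u_\sharp\rho$ are bounded in $C^s$ on $\{|y|\le\frac15\}$. On this region

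$$S=\rho\cdot(\gamma\circ u).$$

The field $\gamma$ is uniformly within $o(1)$ of a constant matrix. By interpolation, the same holds in $C^2$.

**Step 3: locating points.** The blocks $\Delta_lw$ with $2^{-l}<b$ sum to $O(b^{1+\alpha})=O(\varepsilon)$. For $\varrho=2^{-l}\ge b$, inverting the gradient gives

$$\Delta_lw=\varrho\,F_l*(U-I),\qquad\|F_l\|_1\le C,\quad\|F_l\|_\infty\le C\varrho^{-d}.$$

Replace $U$ by $\hat U_t$ with $t=\varepsilon/\varrho$. By Lemma A.1, the error is $O_\prec(\varepsilon)$ provided $N_t\varrho^dt^2\ge1$, that is,

$$N\ge\varrho^{-d}t^{-2}\qquad\text{and}\qquad N^2\ge\varrho^{-d}t^{-2-d/(2\alpha)}.$$

The right sides are monomials in $\varrho$, so we check the endpoints. At $\varrho=1$ they are at most $\varepsilon^{-p}$ and $\varepsilon^{-2m}$. At $\varrho=b$ they are $b^{-d-2\alpha}=\varepsilon^{-q}$ and $b^{-3d/2-2\alpha}\le\varepsilon^{-2q}$. Summing the blocks gives an estimator with

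$$\|\hat u-u\|_\infty\prec\varepsilon.\tag{3}$$

**Step 4: the metric along curves.** Let $K$ be a smooth kernel supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,\lfloor s\rfloor$. Put $K_h=h^{-d}K(\cdot/h)$. Using fresh batches, define for $|y|\le\frac16$

$$\tilde S(y)=\int K_h(y-\hat u(x))\,\hat S_\varepsilon(x)\,dx,\qquad\tilde\sigma(y)=\int K_h(y-\hat u)\,d\hat\rho,\qquad\hat\gamma=\tilde S/\tilde\sigma.$$

We have $\varepsilon\le h^2$. By (3), the integrands are supported where $|u(x)-y|\le2h$.

For the bias, Lemma A.1 gives

$$\mathbb E\tilde S(y)-\gamma(y)\,\mathbb E\tilde\sigma(y)=\int K_h(y-\hat u)\,\big(\gamma(u)-\gamma(y)\big)\,\rho\,dx+O_\prec(\varepsilon).$$

Replacing $\hat u$ by $u$ changes the kernel by $O_\prec(\varepsilon/h)$ in $L^1$, and the bracket is $O(h)$. After this replacement, the integral equals $\int K_h(y-y')(\gamma(y')-\gamma(y))\sigma(y')\,dy'=O(h^s)$. So the whole expression is $O_\prec(\varepsilon)$. Similarly $\mathbb E\tilde\sigma=\sigma+O_\prec(\varepsilon/h)$.

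For the noise, put

$$\mathcal E=\sigma^{-1}\big[(\tilde S-\mathbb E\tilde S)-\gamma\,(\tilde\sigma-\mathbb E\tilde\sigma)\big].$$

Since $\kappa\ge\max\{p,m\}$, we have $N_\varepsilon\ge\varepsilon^{-p}=\varepsilon^{-2}h^{1-d}$. Lemma A.1 with $a=h^d$, together with (2), shows that $\mathcal E$ and $\tilde\sigma-\mathbb E\tilde\sigma$ are $O_\prec(\varepsilon h^{-1/2})$. Therefore

$$\hat\gamma=\gamma+\mathcal E+O_\prec(\varepsilon),\qquad|\mathcal E|^2\prec\varepsilon.\tag{4}$$

Now let $c$ be a unit-speed geodesic of $\gamma$ in $\{|y|\le\frac16\}$, and let $\beta$ be a bounded deterministic weight. The curve $c$ is $C^2$-close to a line segment. So the function

$$F(x)=\int\beta(t)K_h(c(t)-\hat u(x))\,dt$$

has $\|F\|_1\le C$ and $\|F\|_\infty\le Ch^{1-d}$. The same holds with $h\nabla K_h$ in place of $K_h$. Taking $a=h^{d-1}$ gives

$$\int\beta\,\mathcal E(c)\,dt\prec\varepsilon,\qquad\int\beta\,(\nabla\mathcal E)(c)\,dt\prec\varepsilon/h.\tag{5}$$

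**Step 5: local distances.** We must rule out shortcuts through the noise. Let $Y=\{|y|\le\frac18\}$, and define $\operatorname{dist}_{\hat\gamma}$ using paths in $Y$. Since $\gamma$ is $C^2$-close to a constant, $Y$ is geodesically convex for $\gamma$. Geodesics in $\{|y|\le\frac16\}$ are minimising, and are bounded in $C^{s-1}$ as functions of their endpoints.

Given $y_0,y_1\in Y$, extend the geodesic from $y_0$ to $y_1$ backwards to a point $o$ with $|o|=\frac16$. The function $f=\operatorname{dist}_\gamma(o,\cdot)$ is bounded in $C^s$ on $\{|y|\le\frac17\}$. Take a cutoff $\zeta$ supported there and equal to one on $Y$, and put

$$\varphi(y)=-\frac12\int_{[o,y]}\zeta\,\mathcal E(df,df),$$

integrating by arc length along the geodesic. Then $2\gamma(df,d\varphi)=-\mathcal E(df,df)$ on $Y$.

Both $\varphi$ and its derivatives in $y$ are integrals of the form (5). Hence $\varphi\prec\varepsilon$ and $|d\varphi|^2\prec\varepsilon^2/h^2\le\varepsilon$, uniformly in $o$ and $y$. With (4), the linear terms cancel and

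$$\hat\gamma\big(d(f+\varphi),d(f+\varphi)\big)=1+O_\prec(\varepsilon)\quad\text{on }Y.$$

Every path in $Y$ from $y_0$ to $y_1$ thus has $\hat\gamma$-length at least

$$f(y_1)-f(y_0)-O_\prec(\varepsilon)=\operatorname{dist}_\gamma(y_0,y_1)-O_\prec(\varepsilon).$$

Conversely, the true geodesic has $\hat\gamma$-speed $1-\frac12\mathcal E(df,df)+O_\prec(\varepsilon)$. By (5), its length is $\operatorname{dist}_\gamma(y_0,y_1)+O_\prec(\varepsilon)$.

There is a constant $c_0>0$ such that shortest paths in $M$ between points with $|x|,|x'|\le c_0$ stay in the region corresponding to $Y$. For the latent points $z,z'$ with these coordinates, (3) now gives

$$r\operatorname{dist}_{\hat\gamma}(\hat u(x),\hat u(x'))=\operatorname{dist}_g(z,z')+O_\prec(r\varepsilon).\tag{6}$$

By (3), this remains true if $x$ and $x'$ are perturbed by $O(\varepsilon)$.

**Step 6: joining the charts.** In each chart, the map $x\mapsto(X-X_0)/r$ is bounded in $C^{1+\alpha}(Q;\mathbb R^D)$. A batch reveals it on a $b$-dense set, because $Nb^d\ge b^{-2\alpha}$. On such a set, evaluation at $x$ can be reproduced, for polynomials of any fixed degree, by weights of bounded $\ell^1$ norm supported within $O(b)$ of $x$ (Wendland, 2005, Ch. 3). These weights recover the map to within $O(b^{1+\alpha})=O(\varepsilon)$. The recovered patches form a set $\hat M$ within Hausdorff distance $O(r\varepsilon)$ of $\Phi(M)$.

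Call two points of $\mathbb R^D$ a *step* if both lie within $c_0r/2$ of a common centre. The cost of the step is the left side of (6) in the first such chart. Define $\widehat{\operatorname{dist}}(X,X')$ as the infimum of the costs of chains from $X$ to $X'$ with at most $C/r$ steps and with intermediate points in $\hat M$.

Replace each intermediate point by a nearest point of $\Phi(M)$. Then (6) and the triangle inequality give $\widehat{\operatorname{dist}}\ge\operatorname{dist}_g-O_\prec(\varepsilon)$. For the reverse bound, subdivide a minimising geodesic into $O(1/r)$ short pieces and move the division points to $\hat M$. This uses a uniform bound on the diameter of $M$, which holds because $M$ is connected and balls of a fixed radius have measure bounded below. ∎

## C Lower bounds

We work in model (1) with $\det g=1$. Then $H=\log\Psi^*g$ takes values in the space $\mathbb S_0$ of traceless symmetric matrices. Relative to a standard Gaussian, $v$ has density

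$$\ell_H(v)=\exp\big(-\tfrac12v^\top(e^H-I)v\big).$$

Near $H=0$, the map $H\mapsto\ell_H$ is smooth with values in $L^2$ of that Gaussian. In particular, the Kullback–Leibler divergence from the standard Gaussian is $O(|H|^2)$.

We use Le Cam's method. It suffices to find two priors whose data laws are close in total variation, and whose distances between $\iota(0)$ and $\iota(e_1/4)$ differ by at least $c\varepsilon$.

### C.1 The process and location exponents

Let $h=\varepsilon^{1/s}$, and let $\psi$ be a smooth bump with $\psi(0)=1$. For fixed $\delta\in[0,1]$, put

$$g_\delta(x)=\exp\big(\delta\varepsilon\,\psi(x_2/h,\dots,x_d/h)\operatorname{diag}(-1,1,0,\dots,0)\big).$$

This metric is bounded in $C^s$, and it shortens the segment from $0$ to $e_1/4$ by the factor $e^{-\delta\varepsilon/2}$. With $\Psi=\mathrm{id}$, the divergence per sample from the flat model is $O(\varepsilon^2h^{d-1})=O(\varepsilon^p)$. So $n(\varepsilon)\ge c\varepsilon^{-p}$, even if $\Phi$ is known.

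Next take $g=I$ and $b=\varepsilon^{1/(1+\alpha)}$. Let $w$ be a smooth divergence-free field, supported in the unit ball and equal to $e_1$ near $0$. Let $\Psi$ be the time-$b^\alpha$ flow of $b\,w(\cdot/b)$. It is bounded in $C^{1+\alpha}$, moves $0$ to $\varepsilon e_1$, and fixes $e_1/4$. The divergence per sample from the flat model is $O(b^{d+2\alpha})=O(\varepsilon^q)$, so $n(\varepsilon)\ge c\varepsilon^{-q}$.

The CDCs of these last two models differ by order $b^\alpha$ in supremum norm. Since $b^{d+2\alpha}=(b^\alpha)^{2+d/\alpha}$, this also proves Theorem 3.4(1).

### C.2 Wrinkles with prescribed moments

For a smooth divergence-free field $w$ supported in the open unit ball, write $F=\mathrm Dw$ and

$$\mathcal M(w)=\int\Big(\tfrac12(F^\top F-FF^\top),\ (F+F^\top)^{\otimes2},\ \dots,\ (F+F^\top)^{\otimes J}\Big)dz.$$

This vector lies in $\mathcal H=\bigoplus_{j=1}^J\operatorname{Sym}^j(\mathbb S_0)$.

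**Lemma C.1.** *For all $J\ge2$ and $L$, the vectors $\mathcal M(w)$ span $\mathcal H$, even if $w$ is required to have vanishing moments up to order $L$.*

*Proof.* A linear functional annihilating these vectors is given by a polynomial

$$R(F)=\langle\Sigma,F^\top F-FF^\top\rangle+P(F+F^\top)$$

with $\int R(\mathrm Dw)=0$ for all admissible $w$. Here $\Sigma\in\mathbb S_0$, and $P$ is a polynomial on $\mathbb S_0$ with no constant or linear term. We must show that $\Sigma=0$ and $P=0$.

We first remove the moment condition. Given any $w$, place about $c\omega^d$ disjoint translates of $\omega^{-1}w(\omega\,\cdot)$ in the ball. As $\omega\to\infty$, their sum has bounded gradient and tends to zero uniformly. Its moments can therefore be cancelled by $o(1)$ multiples of finitely many fixed divergence-free fields. In the limit we get $\int R(\mathrm Dw)=0$ for every compactly supported divergence-free $w$.

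The second variation gives $\int R''(\mathrm Dw)[\mathrm Dw',\mathrm Dw']=0$. Choose $w$ linear near a point, with an arbitrary traceless gradient $F$. For orthonormal vectors $a,\xi$ and a cutoff $\chi$ supported near that point, take

$$w'=\omega^{-2}(a\xi^\top-\xi a^\top)\nabla\big(\chi\cos(\omega\,\xi\cdot z)\big).$$

This field is divergence-free, and $\mathrm Dw'=-\chi\cos(\omega\,\xi\cdot z)\,a\xi^\top+O(1/\omega)$. Hence

$$R''(F)[a\xi^\top,a\xi^\top]=0.$$

The contribution of $\Sigma$ is $2\langle\Sigma,\xi\xi^\top-aa^\top\rangle$, which is odd under exchanging $a$ and $\xi$. The contribution of $P$ is even. So both vanish, and the traceless matrix $\Sigma$ is zero.

The matrices $a\xi^\top+\xi a^\top$ are exactly those of the form $ee^\top-e'e'^\top$ with $e,e'$ orthonormal. Take any orthonormal basis and put $E_i=e_ie_i^\top$. Every Hessian of $P$ vanishes, as a quadratic form, on all differences $E_i-E_j$. Since $(E_i-E_d)-(E_j-E_d)=E_i-E_j$, polarisation shows that it vanishes on their span. Every element of $\mathbb S_0$ lies in such a span. So $P$ is affine, and therefore zero. ∎

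**Lemma C.2 (Twin priors).** *Let $\alpha<1$, $\theta=\sqrt\varepsilon$ and $\lambda=\theta^{1/\alpha}$. For each $J\ge2$ there is $\delta>0$ such that, for small $\varepsilon$, there are random smooth volume-preserving diffeomorphisms $\Psi_0,\Psi_1$ with the following properties. Write $H_0=\log\Psi_0^*I$ and $H_1=\log\Psi_1^*g_\delta$.*

1. *The maps $\Psi_i^{\pm1}$ are bounded in $C^{1+\alpha}$, independently of $J$. Also $|\Psi_i-\mathrm{id}|\le C\lambda\theta$, $|H_i|\le C\theta$ and $|\mathbb EH_i(x)|\le C\theta^2$.*
2. *Restrictions of $H_i$ to sets at mutual distances greater than $6\lambda$ are independent. Outside a tube of volume $O(h^{d-1})$, the fields $H_0$ and $H_1$ have the same law.*
3. *For all $x$ and $1\le j\le J$, $\ |\mathbb EH_0(x)^{\otimes j}-\mathbb EH_1(x)^{\otimes j}|\le C\theta^{J+1}$.*

*Proof.* Since $2\alpha<s$, the ratio $\lambda/h$ is a positive power of $\varepsilon$. Choose $L$ with $(\lambda/h)^L\le\theta^2$. By Lemma C.1, choose $w_1,\dots,w_K$ with vanishing moments up to order $L$ such that the $\mathcal M(w_k)$ form a basis of $\mathcal H$. Multiplying all $w_k$ by a common small constant preserves this property and makes the norm bound in (1) independent of $J$. Let $\psi_k$ be the time-$\theta$ flow of $w_k$.

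*The random map.* Take a Poisson process of intensity $\lambda^{-d}$ on $\mathbb T^d$, and keep the points with no other point within $2\lambda$. The retained points have intensity $\nu\lambda^{-d}$ for a constant $\nu>0$. Independently give each retained point $c$ the mark $k$ with probability $\pi_k(c)$, and no mark with the remaining probability. On the ball of radius $\lambda$ about a marked point, set

$$\Psi(x)=c+\lambda\,\psi_k((x-c)/\lambda).$$

Elsewhere set $\Psi=\mathrm{id}$. The deterministic bounds in (1) follow from $\theta=\lambda^\alpha$. The independence in (2) holds because $H(x)$ depends only on the points and marks within $3\lambda$ of $x$.

*The moment equation.* Let

$$\mathbf P(H)=(\theta^{-2}H,\ \theta^{-2}H^{\otimes2},\ \theta^{-3}H^{\otimes3},\ \dots,\ \theta^{-J}H^{\otimes J}).$$

For $H=\log\Psi^*g_\delta$, disjointness of the balls gives $\mathbb E\,\mathbf P(H)=\mathbf P(\log g_\delta)+\mathcal T_\delta\pi$, where

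$$\mathcal T_\delta\pi(x)=\nu\sum_k\int_{|z|<1}\pi_k(x-\lambda z)\,\big[\mathbf P(H^k(x,z))-\mathbf P(\log g_\delta(x))\big]\,dz,$$

$$H^k(x,z)=\log\Big(\mathrm D\psi_k(z)^\top g_\delta\big(x+\lambda(\psi_k(z)-z)\big)\,\mathrm D\psi_k(z)\Big).$$

With $F=\mathrm Dw_k$, Taylor expansion gives

$$H^k=\theta(F+F^\top)+\theta^2Q_k+\log g_\delta(x)+O(\theta^3),$$

$$Q_k=F^\top F-\tfrac12(F+F^\top)^2+\operatorname{sym}\mathrm D(Fw_k).$$

The remainder bound persists under any fixed number of derivatives $h\partial_x$. Since $w_k$ is divergence-free and compactly supported, $\int F^2=0$. Hence $\int Q_k=\frac12\int(F^\top F-FF^\top)$. The bracket in $\mathcal T_\delta$ equals

$$\big(\theta^{-1}(F+F^\top)+Q_k,\ (F+F^\top)^{\otimes2},\ \dots,\ (F+F^\top)^{\otimes J}\big)+O(\theta).$$

Define $\|\pi\|_{(l)}=\max_{j\le l}h^j\|\nabla^j\pi\|_\infty$. Let $\mathcal T_*\pi=\nu\sum_k\pi_k\mathcal M(w_k)$, which acts pointwise by a fixed invertible matrix. The vanishing moments show that the term $\theta^{-1}(F+F^\top)$ contributes $O(\theta^{-1}(\lambda/h)^L)=O(\theta)$. In the other terms, replacing $\pi_k(x-\lambda z)$ by $\pi_k(x)$ costs $O(\lambda/h)$. Thus

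$$\|(\mathcal T_\delta-\mathcal T_*)\pi\|_{(l)}\le C_l\,(\theta+\lambda/h)\,\|\pi\|_{(l+L)}.\tag{7}$$

*Solving it.* For $\Psi_0$, use the constant probabilities $\pi^0_k=1/(2K)$. For $\Psi_1$, we need to make the residual

$$\mathcal R(\pi)=\mathbf P(\log g_\delta)+\mathcal T_\delta\pi-\mathcal T_0\pi^0$$

small. Initially $\|\mathcal R(\pi^0)\|_{(l)}\le C_l(\delta+\theta)$, and $\mathcal R(\pi^0)$ is supported within $O(h)$ of the $x_1$-axis. Set $\pi^{i+1}=\pi^i-\mathcal T_*^{-1}\mathcal R(\pi^i)$. Then

$$\mathcal R(\pi^{i+1})=(\mathcal T_*-\mathcal T_\delta)\,\mathcal T_*^{-1}\mathcal R(\pi^i).$$

By (7), each step gains a fixed positive power of $\varepsilon$. Each step also enlarges the support by at most $\lambda$. After finitely many steps the residual is $O(\theta^{J+1})$, and $\|\pi-\pi^0\|_\infty\le C\delta+o(1)$. For a small fixed $\delta$, all $\pi_k$ therefore lie in $[0,1/K]$ and are valid probabilities.

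This proves (3). The rest of (2) holds because $\pi=\pi^0$ and $g_\delta=I$ outside the tube. Finally, $\mathbb E\,\mathbf P(H_i)$ is bounded by (7), so $|\mathbb EH_i|\le C\theta^2$. ∎

Since $\alpha<1$, we have $\lambda\theta=o(\varepsilon)$. The distance between $\iota(0)$ and $\iota(e_1/4)$ is therefore $\frac14+o(\varepsilon)$ under the first prior, and at most $\frac14e^{-\delta\varepsilon/2}+o(\varepsilon)$ under the second. The two priors are separated by $c\varepsilon$.

On the other hand, Taylor expansion of $H\mapsto\ell_H$ and Lemma C.2(3) give

$$\|\mathbb E\ell_{H_0(x)}-\mathbb E\ell_{H_1(x)}\|_{L^2}\le C\theta^{J+1}\quad\text{for every }x.\tag{8}$$

### C.3 The wrinkle exponent

It remains to treat $m>\max\{p,q\}$. Since $m$ is the average of $p$ and $d/(2\alpha)$,

$$\frac d{2\alpha}>m>q>\frac d{1+\alpha}.$$

In particular $\alpha<1$. Let $n=\lfloor\varepsilon^{-m+\eta}\rfloor$ for a small $\eta>0$. Then $n\lambda^d$ is bounded by a positive power of $\varepsilon$. Apply Lemma C.2 with $J$ so large that $\theta^{J+1}\le n^{-2}$.

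Under both priors, the positions $x_1,\dots,x_n$ are uniform and independent of $\Psi$. Condition on them, and join two positions if they are within $6\lambda$. The increments in different connected clusters are independent. A cluster of more than $l_0$ points occurs with probability $O(n(n\lambda^d)^{l_0})$, which tends to zero for a suitable fixed $l_0$. We discard this event.

We bound the squared Hellinger distance between the two conditional laws on each cluster.

- A cluster that misses the tube contributes zero.
- A single point contributes $O(n^{-2})$, by (8).
- For any other cluster, Lemma C.2(1) gives $\mathbb E\prod_j\ell_{H_i(x_j)}(v_j)=1+O(\theta^2)$ in $L^2$ under both priors. Its contribution is $O(\theta^4)=O(\varepsilon^2)$.

The expected number of clusters of the last kind is $O(n^2h^{d-1}\lambda^d)$. Squared Hellinger distance is subadditive over independent factors, so its expectation is at most

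$$C\big(n^{-1}+n^2h^{d-1}\lambda^d\varepsilon^2\big)=O\big(n^{-1}+\varepsilon^{2\eta}\big)\to0.$$

Hence the total variation distance tends to zero, and $n(\varepsilon)\ge\varepsilon^{-m+o(1)}$. Together with App. B and App. C.1, this proves Theorem 3.3. ∎

### C.4 Statistical queries

We prove Theorem 3.4(2). Suppose $n\le\varepsilon^{-1-d/(2\alpha)+\eta}$, so that $\theta^2\lambda^d\le\varepsilon^\eta/n$. Use the priors of Lemma C.2 with $\theta^{J+1}=o(1/n)$.

Fix a query $f$. Let $\mathbb E_\Psi f$ be its mean in a given model, and let $\bar f_i$ be the average of this mean under prior $i$. By (8), $|\bar f_0-\bar f_1|=o(1/n)$. Let $f_*$ and $\operatorname{sd}_*(f)$ be the mean and standard deviation of $f$ when $H=0$.

Partition the torus into cubes of side comparable to $\lambda$. Resampling the marked Poisson process in one cube changes $H$ only on its $3\lambda$-neighbourhood $Q^+$. By Cauchy–Schwarz, this changes $\mathbb E_\Psi f$ by at most

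$$C\theta\lambda^{d/2}\Big(\int_{Q^+}\|f(x,\cdot)-f_*\|_{L^2}^2\,dx\Big)^{1/2}.$$

The squares of these bounds sum to at most $C\theta^2\lambda^d\operatorname{sd}_*(f)^2$. McDiarmid's bounded differences inequality gives, under prior $i$,

$$|\mathbb E_\Psi f-\bar f_i|\le\varepsilon^{\eta/4}\operatorname{sd}_*(f)/\sqrt n,$$

except with probability $2\exp(-c\varepsilon^{-\eta/2})$. Moreover, $\ell_H\ge\frac12$ unless $|v|^2\ge c/\theta$, so

$$\operatorname{sd}_*(f)^2\le2\operatorname{sd}_\Psi(f)^2+Ce^{-c/\theta}.$$

Outside the exceptional event, $\bar f_0$ is therefore a valid answer to $f$ under either prior.

Answer every query in this way. For each value of the learner's internal randomness, its queries and output then do not depend on the model. By a union bound, all $\varepsilon^{-O(1)}$ answers are valid with probability $1-o(1)$ under both priors. The priors are separated by $c\varepsilon$, so the learner cannot have accuracy $c\varepsilon/3$. ∎
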